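# NESTED PREFERENCE CYCLES AND DECISION LISTS NEED CUBICALLY MANY FOURIER TERMS

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalar strength cannot express rock-paper-scissors, but one style plane can. We ask how many planes are needed when cycles are nested $K$ levels deep, every matchup has a fixed margin, and log-odds stay bounded. For models that respect the cyclic symmetry of each level, this is a question about approximate Fourier sparsity. Random sampling gives $O(K^3)$ terms, while the spectral lower bound gives order $K^2$. We prove that the answer is $K^{3-o(1)}$, with no condition on the signs or sizes of the coefficients. At uniform error $\delta$, down to any inverse polynomial, it is $K^{3-o(1)}/\delta^2$. The same law holds for the decision list ODD-MAX-BIT, and for approximations of the greater-than matrix with parity features on one side. The proof hides each frequency in a random sum of almost $K$ others and identifies its level from conditional likelihoods. Extrapolating in the size of the sum then removes the identification errors.

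## 1 Introduction

A preference cycle is easiest to certify when all of its directions have a margin. Anonymous (2026) gives an active procedure for certifying such cycles, and illustrates their origin with a model whose log-odds are a strength difference plus the sine of a style difference. One of that paper's test populations consists of three groups that beat one another cyclically. A single style plane represents it exactly.

Suppose each group splits again into three cyclic groups, and so on for $K$ levels. Then $K$ planes with geometrically growing amplitudes predict every winner. However, once the log-odds are scaled to be bounded, the inner cycles have exponentially small margins. How many planes are needed to keep every cycle visible?

We determine the exponent for models in which each level turns each plane by multiples of a third of a revolution. The answer is $K^{3-o(1)}$. The underlying theorem concerns all sparse Fourier sums over a prime field. It also determines, up to a factor $K^{o(1)}$, the approximate Fourier sparsity of the alternating decision list. The standard sampling bound is the dimension times the squared spectral norm, divided by the squared error. For this function it is tight in all three quantities at once.

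The result falls short of the corresponding question for arbitrary low-rank matrices. It also does not cover arbitrary real rotation angles. Section 6 identifies where the proof needs finite-field characters.

Section 2 reviews earlier work and Section 3 states the results. Sections 4–5 develop the argument, and Appendices A–E give complete proofs.

## 2 Related work

**Style models for cyclic preferences.** Multidimensional Elo adds a low-rank antisymmetric interaction to scalar ratings (Balduzzi et al., 2018). Similar embeddings are used in language-model alignment (Zhang et al., 2025). Anonymous (2026) uses the one-plane version and studies the number of comparisons needed to report cycles with a margin. We study the number of planes needed to represent them.

**Approximate sparsity and approximate rank.** A function on $K$ bits with Fourier $\ell_1$ norm $S$ has a uniform $\delta$-approximation with $O(KS^2/\delta^2)$ terms (Bruck & Smolensky, 1992; Grolmusz, 1997). This bound underlies the counterexample to the log-approximate-rank conjecture (Chattopadhyay et al., 2020). For ODD-MAX-BIT (Beigel, 1994), $S$ has order $K$. At constant error, comparing $\ell_1$ and $\ell_2$ norms gives only order $K^2$ terms, and we know of no better published bound. The same gap, $\log^2 n$ against $\log^3 n$, appears for the approximate rank of the $n\times n$ greater-than matrix (Alon et al., 2013). The discrepancy of that matrix is known sharply (Srinivasan & Yehudayoff, 2023). On the circle, a cubic count arises in Bourgain's (1983) construction of small sine sums.

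**Borrowed tools.** Gaining a factor from the symmetry of a long product is the idea behind Alon's (2009) rank bound for perturbed identity matrices. Friedman & Tillich (2005) use a Fourier form of it for codes. Our conditioning step is related to correlation rounding (Raghavendra & Tan, 2012). We also use Hellinger martingales (Jacod & Shiryaev, 2003), the decomposition of Hoeffding (1948), Richardson extrapolation, and the logarithmic cost of triangular truncation (Kwapień & Pełczyński, 1970).

Our contribution is to obtain the factor $K$ from long products on top of the spectral factor $K^2$, for arbitrary coefficients. The obstacle is cancellation. An approximant may have far more coefficient mass than its target, so even a small rate of mistakes in assigning frequencies to levels can erase the signal. We make this assignment accurate to any inverse polynomial.

## 3 The representation task

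Let $q$ be prime and $\omega=e^{2\pi i/q}$. A function on $\mathbb F_q^K$ has *spectrum in* $\Lambda$ if

$$f(x)=\sum_{n\in\Lambda}c_n\,\omega^{\langle n,x\rangle},\qquad c_n\in\mathbb C.$$

Write $\operatorname{spar}_\delta(g)$ for the least $|\Lambda|$ for which some such $f$ satisfies $\|f-g\|_\infty\le\delta$. Norms of functions use the uniform probability measure, and logarithms are natural.

Let $\operatorname{lead}(x)$ be the largest $k$ with $x_k\neq0$, and put $\operatorname{lead}(0)=0$. There are two targets.

- **Nested rock-paper-scissors**, on $\mathbb F_3^K$. The value $R_K(x)$ is $1$ if the leading entry of $x$ is $1$, and $-1$ if it is $2$. Also $R_K(0)=0$. System $x$ beats system $y$ when $R_K(x-y)=1$.
- **ODD-MAX-BIT**, on $\mathbb F_2^K$. This is $D_K(x)=(-1)^{\operatorname{lead}(x)}$.

**Theorem 3.1 (The cubic law).** *Fix $\alpha,\gamma,C>0$. For all sufficiently large $K$, all $K^{-C}\le\delta\le1-\gamma$, and $g\in\{R_K,D_K\}$,*

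$$K^{3-\alpha}/\delta^2\ \le\ \operatorname{spar}_\delta(g)\ \le\ O(K^3/\delta^2).$$

For the preference interpretation, give systems $x\in\mathbb F_3^K$ arbitrary strengths $s_x$. Consider $r$ style planes with arbitrary real amplitudes $B_j$:

$$\operatorname{logit}\mathbb P(x\succ y)=s_x-s_y+\sum_{j=1}^r B_j\sin\{\psi_j(x)-\psi_j(y)\},\qquad \psi_j(x)=\tfrac{2\pi}{3}\langle n_j,x\rangle.\tag{1}$$

Every antisymmetric log-odds matrix of rank $2r$ that depends only on $x-y$ has this form.

**Corollary 3.2 (Style planes and greater-than).**

*(a) Fix $0<\gamma<1$. The least $r$ for which (1) gives every winner of nested rock-paper-scissors log-odds in $[\gamma,1/\gamma]$ is $K^{3-o(1)}$.*

*(b) Identify $K$-bit integers with $\mathbb F_2^K$. Let $\mathrm{GT}(x,y)=1$ for $x\ge y$ and $-1$ otherwise. For $\delta$ as in Theorem 3.1, the least $|\Lambda|$ for which $\mathrm{GT}$ is uniformly within $\delta$ of some matrix $\sum_{n\in\Lambda}(-1)^{\langle n,x\rangle}a_n(y)$ is $K^{3-o(1)}/\delta^2$. The functions $a_n$ are arbitrary.*

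## 4 Locating a frequency inside a random sum

Fix $q$ and integers $C_0\ge1$ and $L\ge10$. Let $\Lambda\subseteq\mathbb F_q^K$ have size $N$, where $K\le N\le K^{C_0}$. Set

$$\varepsilon=1/L,\quad \eta=K^{-\varepsilon},\quad Q=\lceil K^\varepsilon\rceil,\quad \lambda=K^{1-3\varepsilon}/N,\quad p=K/(\log K)^2.$$

From now on $K$ is sufficiently large. Implied constants may depend on $q,C_0,L$ and on any fixed moment order.

### 4.1 Poisson sums and rigid chains

A *Poisson sum of intensity* $\mu\le1$ is $X=\sum_{n\in\Lambda}P_n n$, where the $P_n$ are independent Poisson($\mu$) variables. Its law is positive exactly on $\Gamma=\operatorname{span}\Lambda$. Let $Z$ be a Poisson sum of intensity $\lambda$. We regard frequencies as linear functionals, and write $Z|_V$ for the restriction of $Z$ to a subspace $V$.

An *ordered chain* is a sequence $\{0\}=V_0\subset\dots\subset V_m$ with $V_t=V_{t-1}\oplus A_t$ and $A_t\ne\{0\}$, in which every nonzero vector of $A_t$ has a larger lead than every vector of $V_{t-1}$. A step is *simple* if $\dim A_t=1$. In that case $a_t$ denotes the generator of $A_t$ with leading entry $1$. A step is *rigid* if

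$$H\big(Z|_{A_t}\ \big|\ Z|_{V_{t-1}+A'}\big)\le\eta\qquad\text{for every hyperplane }A'\text{ of }A_t,\tag{2}$$

where $H$ is Shannon entropy.

**Lemma 4.1 (A rigid chain).** *There is an ordered chain in which every step is rigid and at least $9K/10$ steps are simple.*

*Proof sketch.* The entropy of $Z$ is much smaller than $K$, so a long block of coordinates becomes rigid after a few dimensions are discarded. If the block still carries much conditional entropy, take it as one step. Otherwise subdivide it. The chain rule limits the number of blocks of the first kind. Appendix A gives the induction. □

Fix such a chain. The *onset* $\tau(n)$ of a frequency is the first $t$ with $n|_{V_t}\ne0$, or $\infty$ if there is none.

### 4.2 Signatures

For $z\in\Gamma$, define

$$\kappa_t(z)=\mathbb P\big(Z|_{V_t}=z|_{V_t}\ \big|\ Z|_{V_{t-1}}=z|_{V_{t-1}}\big),\qquad \ell_t(z)=-\frac{\log\kappa_t(z)}{b},\qquad b=\tfrac\varepsilon2\log K.$$

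For a simple step $t$ and $j\in\mathbb F_q\setminus\{0\}$, also define

$$\sigma_{t,j}(z)=\mathbb P\big(\langle Z,a_t\rangle=\langle z,a_t\rangle-j\ \big|\ Z|_{V_{t-1}}=z|_{V_{t-1}}\big).$$

Let $\phi(z)$ be the vector of all the $\ell_t(z)$ and $\sigma_{t,j}(z)$. The *signature* of $n\in\Lambda$ is

$$w(n)=\mathbb E\{\phi(Z+n)-\phi(Z)\}.$$

Write $u_t(n)$ for its $\ell_t$-coordinate and $v_{t,j}(n)$ for its $\sigma_{t,j}$-coordinate. Put $d=4(C_0+1)L$, which is a constant.

**Lemma 4.2 (Signatures reveal the onset).** *Every $n\in\Lambda$ has the following properties.*

1. *All $u_t(n)$ are nonnegative, and $\sum_tu_t(n)\le d/2$.*
2. *If $t<\tau(n)$, then $u_t(n)=0$ and $v_{t,j}(n)=0$.*
3. *If $t=\tau(n)$, then $u_t(n)\ge1$. If this step is simple, then $|v_{t,j}(n)-\mathbf 1\{j=\langle n,a_t\rangle\}|\le4\eta$.*
4. *For each fixed $k$, $\ \mathbb E\|\phi(Z+n)-\phi(Z)\|_2^k=O(\log^kK)$.*

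Appendix B gives the proof. Coordinates after the onset may be nonzero, but at most $d$ of the $u_t(n)$ exceed $1/2$.

## 5 From signatures to a lower bound

### 5.1 What a random sum saves

A general bounded multiplier $M(n)$ satisfies only $|\sum_nc_nM(n)|=O(\sqrt N)\|f\|_2$. Multipliers obtained by comparing $X$ with $X+n$ do better. The saving is nearly the square root of the expected number of summands.

**Lemma 5.1 (Two-point multipliers).** *Let $X$ be a Poisson sum of intensity $\mu$, where $K^{1/2}\le N\mu\le K^{1-\varepsilon}$. If $f$ has spectrum in $\Lambda$ and $|g|,|h|\le1$, then*

$$\Big|\sum_{n}c_n\,\mathbb E\{g(X)h(X+n)\}\Big|=O\big(\sqrt{K^\varepsilon/\mu}\big)\,\|f\|_p.$$

### 5.2 Removing the randomness

An individual sum can disguise the onset of $n$. The signature has no such failures, because it is an average. We therefore need nonlinear functions of an average, while Lemma 5.1 supplies averages of nonlinear functions. The next result connects the two.

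**Proposition 5.2 (Extrapolation).** *Let $\xi$ be a random vector with $\mathbb E|\langle\xi,y\rangle|^k=O(\|y\|_2^k)$ for every $y$ and each fixed $k$. If $f$ has spectrum in $\Lambda$, then*

$$\Big|\sum_nc_n\,\mathbb E_\xi\, e^{i\langle\xi,w(n)\rangle}\Big|=O\big(K^{5\varepsilon/2}\sqrt{N/K}\big)\,\|f\|_p.$$

*Proof sketch.* Split $Z$ into $Q$ independent pieces. Revealing $k\ge1$ pieces and averaging the others gives a two-point multiplier. Revealing none gives the signature. A finite difference in $k$ of high constant order is smaller than any prescribed power of $1/K$. Appendix C proves both results. □

### 5.3 Variation along the chain

Define

$$\mathcal V(f)=\sum_{t\text{ simple}}\ \max_{j\in\mathbb F_q}\Big|\mathbb E_{x\in V_{t-1}}\{f(x+ja_t)-f(x)\}\Big|.$$

**Theorem 5.3 (Sparse functions have small variation).** *For the chain of Lemma 4.1, every $f$ with spectrum in $\Lambda$ satisfies*

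$$\mathcal V(f)\le K^{4\varepsilon}\sqrt{N/K}\;\|f\|_p.$$

*Proof sketch.* The variation pairs the coefficients with a multiplier determined by the onset. Only $d$ coordinates can compete with the onset, so this multiplier is a polynomial of bounded degree in sums of the form $\sum_i\chi_i\Phi(w_i)$. Such sums are linear combinations of logarithms of characteristic functions, which brings in Proposition 5.2. Appendix D gives the details. □

All points $x+ja_t$ with $x\in V_{t-1}$ and $j\ne0$ have the same lead as $a_t$. A uniform approximant to either target therefore has variation of order $K$, whichever chain Lemma 4.1 selects. Theorem 5.3 then forces $N$ to have order at least $K^{3-8\varepsilon}$. Appendix E completes the proofs of Theorem 3.1 and Corollary 3.2.

## 6 Discussion

Predicting the winners of a nested population takes $K$ style planes. Keeping a margin on every matchup takes $K^{3-o(1)}$ planes in the symmetric model. Optimizing frequencies and amplitudes therefore improves on random sampling by at most a subpolynomial factor.

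Two extensions remain unproved here. Real rotation angles, such as a style that turns steadily with the release date, lack the exact subspaces used in Lemma 4.1. General low-rank factorizations lack a common Fourier basis, so the coordinates of $\phi$ become noncommuting operators and the proof of Proposition 5.2 no longer applies. In particular, Corollary 3.2(b) does not determine the unrestricted approximate rank of greater-than.

## A Construction of the rigid chain

*Proof of Lemma 4.1.* A Poisson($\lambda$) variable $P$ has entropy $\lambda+\lambda\log(1/\lambda)+\mathbb E\log P!$. Since $\log P!\le P(P-1)/2$,

$$H(Z)\le N\lambda\{2+\log(1/\lambda)\}=O(K^{1-3\varepsilon}\log K).\tag{3}$$

Write $h(W\mid U)=H(Z|_W\mid Z|_U)$. Put $\beta=1/(40L)$ and $\rho_j=\beta^j\eta/Q$. We prove the following claim by induction on $j$.

*Claim.* Suppose every nonzero vector of $W$ has a larger lead than every vector of $U$. Suppose also that $\dim W\le Q^j$ and $h(W\mid U)\le\rho_jQ^j$. Then $U$ can be extended by ordered rigid steps with increments inside $W$, of which at least $\dim W-2j\beta Q^j$ are simple.

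For $j=0$, either $W=\{0\}$, or $W$ is a line with $h(W\mid U)\le\eta$. In the second case $W$ is itself a simple rigid step.

Let $j\ge1$. Choose a basis of $W$ with distinct leads and order it by lead. Split it into $Q$ consecutive groups of size at most $Q^{j-1}$, with spans $W_1,\dots,W_Q$. Choose a subspace $W_i^*\subseteq W_i$ that maximizes

$$\eta\dim W_i^*-h(W_i^*\mid U).$$

Comparison with $W_i$ gives

$$\dim W_i-\dim W_i^*\le h(W\mid U)/\eta\le\beta Q^{j-1}.$$

Comparison with a hyperplane $A'$ of $W_i^*$ gives $h(W_i^*\mid U+A')\le\eta$. This inequality persists when $U$ is enlarged, because conditioning reduces entropy.

Process $i=1,\dots,Q$ in order, and let $U'$ be the current end of the chain.

- If $h(W_i^*\mid U')>\rho_{j-1}Q^{j-1}$, append $W_i^*$ as a single step. It is rigid by the preceding paragraph.
- Otherwise apply the induction hypothesis to $(U',W_i^*)$.

The order condition holds because $U'\subseteq U+W_1+\dots+W_{i-1}$. By the chain rule, the entropies $h(W_i^*\mid U')$ in the first case sum to at most $h(W\mid U)$. Hence that case occurs at most $\beta Q$ times.

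We lose at most $\beta Q^j$ dimensions in passing to the $W_i^*$, at most $\beta Q^j$ in the first case, and at most $2(j-1)\beta Q^j$ in the second. This proves the claim.

Apply the claim with $U=\{0\}$, $W=\mathbb F_q^K$ and $j=L$. For large $K$ we have $K\le Q^L\le2K$, and (3) gives $H(Z)\le\rho_LQ^L$. The number of simple steps is at least $K-4L\beta K=9K/10$. □

## B Likelihood ratios and signatures

**Lemma B.1 (The cost of one more summand).** *Let $X$ be a Poisson sum of intensity $\mu\le1$, and let $V$ be a subspace. Put $\pi_V(z)=\mathbb P(X|_V=z|_V)$. For $n\in\Lambda$ and each fixed integer $k\ge1$,*

$$\mathbb E\Big\{\frac{\pi_V(X)}{\pi_V(X+n)}\Big\}^k=O(\mu^{-k}).$$

*For $k=1$ the bound is $2/\mu$.*

*Proof.* The Poisson identity $\mu\,\mathbb Eg(X+n)=\mathbb E\{P_ng(X)\}$ gives

$$\pi_V(y-n)/\pi_V(y)=\mathbb E\big(P_n\mid X|_V=y|_V\big)/\mu.$$

Summing over the possible restrictions $y|_V$, the expectation in the lemma equals

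$$\sum_y\pi_V(y)\{\pi_V(y-n)/\pi_V(y)\}^{k+1}.$$

Jensen's inequality bounds this by $\mathbb EP_n^{k+1}/\mu^{k+1}$. Finally, $\mathbb EP_n^{k+1}=O(\mu)$ and $\mathbb EP_n^2\le2\mu$. □

*Proof of Lemma 4.2.* As a function of $z$, $\kappa_t(z+n)$ is the conditional probability at step $t$ for the variable $Z-n$. Thus $b\,u_t(n)$ is the conditional relative entropy at step $t$ between the laws of $Z$ and $Z-n$. In particular it is nonnegative. By telescoping, Jensen's inequality and Lemma B.1,

$$b\sum_tu_t(n)=\mathbb E\log\frac{\pi_{V_m}(Z)}{\pi_{V_m}(Z+n)}\le\log(2/\lambda)\le(C_0+1)\log K.$$

This proves part 1. Part 2 holds because $\ell_t(z)$ and $\sigma_{t,j}(z)$ depend only on $z|_{V_t}$.

For part 3, let $t=\tau(n)$ and $A'=A_t\cap\ker n$, and pick $a\in A_t\setminus A'$. Any distribution has entropy at least one minus its largest probability. By (2), there is therefore a predictor of $\langle Z,a\rangle$ from $Z|_{V_{t-1}+A'}$ that errs with probability at most $\eta$.

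Subtracting $n$ preserves the predictor's input and changes its target. So the predictor is correct with probability at least $1-\eta$ for $Z$, and at most $\eta$ for $Z-n$. By part 2, $b\,u_t(n)$ is the full relative entropy between the restrictions of these variables to $V_t$. Data processing gives

$$b\,u_t(n)\ge(1-\eta)\log(1/\eta)-\log2\ge b.$$

Suppose now that the step is simple, so that $A'=\{0\}$. Let $Z'$ be a conditionally independent copy of $Z$ given $Z|_{V_{t-1}}$, and put $J=\langle Z-Z',a_t\rangle$. Then $\mathbb P(J\ne0)\le2\eta$, and

$$v_{t,j}(n)=\mathbb P(J=j-\langle n,a_t\rangle)-\mathbb P(J=j).$$

Since $j\ne0$, part 3 follows.

For part 4, define

$$r_t=\kappa_t(Z+n)/\kappa_t(Z),\qquad \Delta_t=-\log r_t,\qquad h_t=\mathbb E\big(\sqrt{r_t}\ \big|\ Z|_{V_{t-1}}\big).$$

Each $r_t$ has conditional mean one given $Z|_{V_{t-1}}$. Hence the products $\prod_t(1+r_t)/2$ and $\prod_t\sqrt{r_t}/h_t$ both have mean one. Lemma B.1 gives $\mathbb E\prod_tr_t^{-1}\le2/\lambda$. By Markov's inequality, for $x\ge0$ the following hold together with probability at least $1-3e^{-x}$:

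$$\sum_t\Delta_t\le\log(2/\lambda)+x,\qquad \sum_t\log\frac{1+r_t}2\le x,\qquad \sum_t\log\frac{\sqrt{r_t}}{h_t}\le x.$$

Put $Y=\tfrac12\log(2/\lambda)+\tfrac32x$. Adding half of the first inequality to each of the others gives

$$\sum_t\log\cosh(\Delta_t/2)\le Y,\qquad \sum_t\log(1/h_t)\le Y.$$

Since $\log\cosh(y/2)$ is at least a constant times $\min(y^2,|y|)$, the first bound yields $\|\Delta\|_2=O(1+Y)$.

The difference $\sigma_{t,j}(Z+n)-\sigma_{t,j}(Z)$ compares the probabilities of one value under two conditional laws whose Hellinger affinity is $h_t$. Its square is therefore at most $1-h_t^2\le2\log(1/h_t)$. Altogether,

$$\|\phi(Z+n)-\phi(Z)\|_2=O(\log K+x)$$

with probability at least $1-3e^{-x}$. Integrating this tail proves part 4. □

## C Two-point multipliers and extrapolation

We use repeatedly that

$$\sum_n|c_n|\le\sqrt N\,\|f\|_2\le\sqrt N\,\|f\|_p.\tag{4}$$

Thus changing a multiplier by $O(1/N)$ at every frequency changes its pairing with $c$ by $O(\|f\|_p)$.

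*Proof of Lemma 5.1.* Let $\pi$ be the law of $X$. Let $\mathcal S$ be the set of sums of at most $6N\mu$ elements of $\Lambda$, with repetitions allowed. The Poisson tail bound gives $\mathbb P(X\notin\mathcal S)\le2^{-6N\mu}$. Also,

$$\log|\mathcal S|\le6N\mu\log(N+1)=o(p).$$

Put $T=K^\varepsilon/\mu$ and $\varrho=\pi(X)/\pi(X+n)$, and take $k=C_0L$. Insert the factor

$$\frac{\mathbf 1_{\mathcal S}(X)}{1+(\varrho/T)^k}$$

inside the expectation. By Lemma B.1, this changes the multiplier by at most $2^{-6N\mu}+O(K^{-\varepsilon k})=O(1/N)$.

With $\Psi(y)=e^{y/2}/(1+e^{ky})$, the modified pairing is

$$\sqrt T\sum_{z\in\mathcal S}\sum_nc_n\,g(z)h(z+n)\sqrt{\pi(z)\pi(z+n)}\ \Psi\big(\log\pi(z)-\log\pi(z+n)-\log T\big).$$

The function $\Psi$ is a Schwartz function, so its Fourier transform is integrable. Fourier inversion separates the dependence on $z$ from the dependence on $z+n$. It therefore suffices to bound $\sum_{z,n}c_nG(z)G'(z+n)$, where $\sum|G|^2\le1$, $\sum|G'|^2\le1$, and $G$ is supported on $\mathcal S$.

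Write $\widehat G(x)=\sum_zG(z)\omega^{\langle z,x\rangle}$. The sum equals $\mathbb E_x\{f(x)\widehat G(x)\widehat{G'}(-x)\}$. By Hölder's inequality and Parseval's identity, its modulus is at most

$$\|f\|_p\,\|\widehat G\|_{2p/(p-2)}\le\|f\|_p\,\|\widehat G\|_\infty^{2/p}\le\|f\|_p\,|\mathcal S|^{1/p}\le2\|f\|_p.\qquad\square$$

*Proof of Proposition 5.2.* Write $Z=Z_1+\dots+Z_Q$, with independent Poisson sums of intensity $\lambda/Q$, and take $\xi$ independent of them. Put $s=4C_0L$ and $r=s^2$. For fixed $\xi$ and $n$, define

$$F=\langle\xi,\phi(Z+n)-\phi(Z)\rangle,\qquad D_S=\mathbb E(F\mid Z_j:j\in S),\qquad M_k(n)=\mathbb E\,e^{iD_{\{1,\dots,k\}}}.$$

Then $M_0(n)=e^{i\langle\xi,w(n)\rangle}$.

For $1\le k\le r$, put $X=Z_1+\dots+Z_k$ and

$$\theta(z)=\mathbb E\langle\xi,\phi(z+Z_{k+1}+\dots+Z_Q)\rangle.$$

Then $M_k(n)=\mathbb E\{e^{-i\theta(X)}e^{i\theta(X+n)}\}$, and $\theta$ does not depend on $n$. Lemma 5.1 applies with $\mu=k\lambda/Q$. For every $\xi$ it gives

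$$\Big|\sum_nc_nM_k(n)\Big|=O\big(K^{5\varepsilon/2}\sqrt{N/K}\big)\|f\|_p.$$

By (4), it remains to prove that, for each $n$,

$$\mathbb E_\xi\Big|\sum_{k=0}^r(-1)^{r-k}\binom rkM_k(n)\Big|=O(1/N).\tag{5}$$

**Truncation.** Jointly over $\xi$ and $Z$, Lemma 4.2(4) gives $\mathbb E|F|^k=O(\log^kK)$ for each fixed $k$. Hence $\mathbb E\big(|F|\mathbf 1\{|F|>Q^{1/4}\}\big)=O(1/N)$. In proving (5), we may therefore replace $F$ by $F\mathbf 1\{|F|\le Q^{1/4}\}$. Fix $\xi$. The new $F$ is bounded by $Q^{1/4}$ and is still symmetric in $Z_1,\dots,Z_Q$.

**Hoeffding components.** Let $\mathbb E_j$ denote averaging over $Z_j$. For $U\subseteq[r]$, define

$$F_U=\prod_{j\in U}(1-\mathbb E_j)\prod_{j\in[Q]\setminus U}\mathbb E_j\,F.$$

This variable depends only on $(Z_j)_{j\in U}$, and $D_S=\sum_{U\subseteq S}F_U$. For nonempty $P\subseteq U$, we claim

$$\mathbb E\big(F_U^2\mid Z_j:j\in U\setminus P\big)\le\frac{4^rQ^{1/2}}{\binom{Q-r}{|P|}}=O(Q^{1/2-|P|}).\tag{6}$$

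Indeed, fix the conditioning variables. Then $\prod_{j\in U\setminus P}(1-\mathbb E_j)F$ is a symmetric function of at least $Q-r$ remaining pieces, bounded by $2^rQ^{1/4}$. Its Hoeffding components of order $|P|$ are orthogonal and have equal norms. One of them is $F_U$, which proves (6).

**The finite difference.** By symmetry, the sum in (5) is the expectation of $\sum_{S\subseteq[r]}(-1)^{r-|S|}e^{iD_S}$. Write $e^{iF_U}=1+(e^{iF_U}-1)$ and expand. Inclusion-exclusion gives

$$\sum_{S\subseteq[r]}(-1)^{r-|S|}e^{iD_S}=e^{iD_\varnothing}\sum_{\mathcal U}\prod_{U\in\mathcal U}(e^{iF_U}-1),$$

where $\mathcal U$ ranges over families of nonempty sets with union $[r]$. There are $O(1)$ such families.

In each family, choose a minimal subcover. Bound its factors by $|F_U|$ where needed, and all other factors by $2$. There are two cases.

- Some member $U$ of the subcover has at least $s$ elements. Then (6) with $P=U$ gives $\mathbb E|F_U|=O(Q^{1/4-s/2})=O(Q^{-s/4})$.
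- Otherwise the subcover has at least $s$ members. By minimality, each contains an index belonging to no other member. Select $s$ members and one such index for each, and condition on all remaining pieces. The selected $F_U$ are then independent. By (6), each $|F_U|$ has conditional mean $O(Q^{-1/4})$.

In both cases the family contributes $O(Q^{-s/4})=O(1/N)$. This proves (5). □

## D The variation bound

*Proof of Theorem 5.3.* For a simple step $t$,

$$\mathbb E_{x\in V_{t-1}}\{f(x+ja_t)-f(x)\}=\sum_{n:\,\tau(n)=t}c_n\big(\omega^{j\langle n,a_t\rangle}-1\big).$$

Choose a maximizing $j$ and a suitable phase for each $t$. We obtain functions $g_t$ with $|g_t|\le2$ such that $\mathcal V(f)=\sum_nc_nM(n)$, where

$$M(n)=\begin{cases}g_t(\langle n,a_t\rangle),&\tau(n)=t\text{ is a simple step},\\0,&\text{otherwise.}\end{cases}$$

**Step 1: express $M$ through the signature.** Fix a smooth compactly supported function $\psi$ that is zero on $(-\infty,1/2]$ and one on $[3/4,d]$. Put $y_s=\psi(u_s(n))$. Then

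$$M(n)=\sum_{t\text{ simple}}\sum_{j\ne0}g_t(j)\,\psi(v_{t,j}(n))\prod_{s<t}(1-y_s).\tag{7}$$

This follows from Lemma 4.2. Terms before the onset vanish because $v_{t,j}=0$. Terms after it vanish because $y_{\tau(n)}=1$. At the onset the product equals one, and $\psi$ selects $j=\langle n,a_t\rangle$.

**Step 2: remove the order constraint.** At most $d$ of the $y_s$ are nonzero, so only the elementary symmetric functions of degree at most $d$ appear in $\prod_{s<t}(1-y_s)$. By Newton's identities, this product is a fixed polynomial of degree at most $d$ in the power sums $\sum_{s<t}y_s^l$, for $1\le l\le d$.

Expand the indicator of $\{1,\dots,m-1\}$ in the characters of $\mathbb Z/2m\mathbb Z$. With $\zeta=e^{\pi i/m}$, the Dirichlet kernel bound gives, for $s,t\in[m]$,

$$\mathbf 1\{s<t\}=\sum_a\nu_a\,\zeta^{a(t-s)},\qquad \sum_a|\nu_a|=O(\log K).$$

Substitute this expansion into each power sum. Equation (7) becomes a linear combination, with coefficients independent of $n$ and of total modulus $O(\log^dK)$, of products of at most $d+1$ sums

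$$S(w)=\sum_\iota\chi_\iota\Phi(w_\iota),\qquad |\chi_\iota|\le2,\quad \Phi\in\{\psi,\psi^2,\dots,\psi^d\},\tag{8}$$

evaluated at $w=w(n)$. Here $\iota$ ranges over the coordinates of the signature.

**Step 3: write each sum through characteristic functions.** Write $\Phi(y)=\int e^{ixy}\widetilde\Phi(x)\,dx$, where $\widetilde\Phi$ decays rapidly. Since $\Phi(0)=\Phi'(0)=0$,

$$\Phi(y)=\int(e^{ixy}-1-ixy)\,\widetilde\Phi(x)\,dx.$$

Split $\chi_\iota\widetilde\Phi$ into the positive and negative parts of its real and imaginary parts. Then $S$ is a combination, with coefficients $\pm1$ and $\pm i$, of four functions of the form

$$G(w)=\sum_\iota\int(e^{ixw_\iota}-1-ixw_\iota)\,m_\iota(x)\,dx,\qquad 0\le m_\iota\le2|\widetilde\Phi|.\tag{9}$$

Lemma 4.2(4) gives $|G(w(n))|=O(\|w(n)\|_2^2)=O(\log^2K)$.

Let $G_1,\dots,G_e$ be such functions, with $e\le d+1$, and let $0\le t_1,\dots,t_e\le1$. Then

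$$\exp\Big\{\sum_lt_lG_l(w)\Big\}=\mathbb E\,e^{i\langle\xi,w\rangle},\tag{10}$$

where the coordinates of $\xi$ are independent centered compound Poisson variables. Their jump intensities are the corresponding combinations of the densities $m_\iota$.

The first cumulant of $\langle\xi,y\rangle$ is zero. For $k\ge2$, its $k$th cumulant is $O(\sum_\iota|y_\iota|^k)=O(\|y\|_2^k)$. Hence $\xi$ satisfies the hypothesis of Proposition 5.2.

**Step 4: recover products from exponentials.** Put $\vartheta=K^{-\varepsilon/(d+1)}$ and $R=(C_0+1)(d+1)L$. The Vandermonde matrix is invertible, so there are constants $\beta_0,\dots,\beta_R$ with

$$\sum_{k=0}^R\beta_ke^{kz}=z+O(|z|^{R+1})\qquad(|z|\le1).$$

At $w=w(n)$, this gives

$$G_l=\vartheta^{-1}\sum_{k=0}^R\beta_ke^{k\vartheta G_l}+O\big(K^{-C_0-1}\log^{2R+2}K\big).$$

Multiply these expressions. Up to an error $O(1/N)$, the product $G_1\cdots G_e$ is a linear combination of functions (10), with coefficients of total modulus $O(\vartheta^{-e})=O(K^\varepsilon)$.

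Combining Steps 1–4 with Proposition 5.2 and (4) yields

$$\mathcal V(f)=O\big(K^{7\varepsilon/2}\log^dK\big)\sqrt{N/K}\,\|f\|_p.$$

For large $K$ this is at most $K^{4\varepsilon}\sqrt{N/K}\,\|f\|_p$. □

## E Proofs of the representation results

*Proof of Theorem 3.1, lower bound.* Suppose $\|f-g\|_\infty\le\delta$. Choose integers $C_0\ge3+2C$ and $L\ge10$ with $8/L<\alpha$. If $f$ has more than $K^{C_0}$ terms, there is nothing to prove. Otherwise let $\Lambda$ be its spectrum, enlarged to size $K$ if necessary, and take the chain of Lemma 4.1.

Let $E_k=\{x:\operatorname{lead}(x)\le k\}$ and $E=E_{\lfloor K/2\rfloor}$. Define

$$f_1(x)=f(x)-\mathbb E_{y\in E}f(x+y).$$

Its spectrum is in $\Lambda$. The target is constant on every coset of $E$ other than $E$ itself, so $|f_1|\le2\delta$ outside $E$. On $E$ we have $|f_1|\le4$, and $f_1$ differs from $f$ by a constant. Since $E$ has density at most $2^{-K/2}$,

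$$\|f_1\|_p\le2\delta+4\cdot2^{-(\log K)^2/2}\le3\delta.$$

We show that $\mathcal V(f_1)\ge\gamma K/3$. Only simple steps with lead at most $K/2$ are used. For these steps $V_t\subseteq E$, so $f$ and $f_1$ contribute equally.

*The case $g=R_K$.* There are at least $K/3$ such steps. The averages of $f$ on $a_t+V_{t-1}$ and on $2a_t+V_{t-1}$ are within $\delta$ of $1$ and $-1$, respectively. One of them therefore differs from the average on $V_{t-1}$ by at least $1-\delta\ge\gamma$.

*The case $g=D_K$.* At most $K/10$ indices fail to be the lead of a simple step. Hence at least $K/4$ indices $k\le K/2-1$ have the property that both $k$ and $k+1$ are such leads. The corresponding steps are consecutive, say $t$ and $t+1$.

Let $\bar f_t$ be the average of $f$ on $V_t$, and let $b_t$ be its average on $a_t+V_{t-1}$. Then $\bar f_t=(\bar f_{t-1}+b_t)/2$. The numbers $b_t$ and $b_{t+1}$ are within $\delta$ of opposite signs, so

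$$2\gamma\le|b_{t+1}-b_t|\le|b_{t+1}-\bar f_t|+\tfrac12|b_t-\bar f_{t-1}|.$$

Summing over these $k$ gives $\gamma K/2\le\tfrac32\mathcal V(f_1)$.

In both cases Theorem 5.3 now gives

$$\gamma K/3\le3\delta K^{4\varepsilon}\sqrt{N/K},\qquad\text{so}\qquad N\ge\frac{\gamma^2K^{3-8\varepsilon}}{81\,\delta^2}.$$

This exceeds $K$, so $\Lambda$ was not enlarged. Since $8\varepsilon<\alpha$, the lower bound follows for large $K$. □

*Proof of Theorem 3.1, upper bound.* This is the standard sampling argument.

For $R_K$, choose $k$ uniformly from $[K]$. Let $n_k=1$, let the earlier coordinates of $n$ be zero, and let the later ones be uniform. Then

$$R_K(x)=\frac{2K}{\sqrt3}\,\mathbb E\sin\frac{2\pi\langle n,x\rangle}3.$$

Average $O(K^3/\delta^2)$ independent samples. Hoeffding's inequality and a union bound over the $3^K$ points give uniform error at most $\delta$ with positive probability.

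Over $\mathbb F_2$, take any signs $s_0,\dots,s_K$ and put $s_{K+1}=0$. Choose $k$ uniformly from $\{0,\dots,K\}$ and $n$ uniformly from $E_k^\perp$. Then

$$s_{\operatorname{lead}(x)}=\sum_{k=0}^K(s_k-s_{k+1})\mathbf 1_{E_k}(x)=(K+1)\,\mathbb E\big\{(s_k-s_{k+1})(-1)^{\langle n,x\rangle}\big\}.$$

One sample of size $O(K^3/\delta^2)$ works for all $x$ and all $2^{K+1}$ sign patterns, including the pattern of $D_K$. □

*Proof of Corollary 3.2.* For (a), average (1) over the pairs $(x+z,y+z)$. The strengths cancel. What remains is a function $f(x-y)$ with at most $2r$ Fourier terms, with $f(0)=0$ and $\gamma\le R_Kf\le1/\gamma$ away from zero. Thus $\|\gamma f-R_K\|_\infty\le1-\gamma^2$, and Theorem 3.1 gives the lower bound. The sampled sine sum with error $1-\gamma$ gives the upper bound.

For (b), observe that if $x\ne y$ and $\operatorname{lead}(x\oplus y)=k$, then $\mathrm{GT}(x,y)=(-1)^{y_k}$. Taking $y_k=k\bmod2$ gives $\mathrm{GT}(x,y)=D_K(x\oplus y)$ for every $x$. Translation preserves the spectrum, so Theorem 3.1 gives the lower bound. For every $y$, the function $\mathrm{GT}(\cdot,y)$ is a translate of some $s_{\operatorname{lead}(\cdot)}$. The common sample constructed above therefore gives the upper bound. □
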